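# Scalable M-Convex Functions and Tree Sums of Hives

Claude

*Autonomous unpublished manuscript*

**Abstract**

M-convexity is in general lost under scaling, which is the main obstacle to capacity scaling for M-convex submodular flow. This paper asks which functions are exempt. We prove that a finite-valued convex function of real variables is M-convex on every dilated and translated integer lattice if and only if it is a sum of three-variable M-convex functions (hives) placed at the nodes of a cubic tree. In integer variables this characterization is false, but it holds asymptotically. Fix the number of variables, and let $f$ be an M-convex function that remains M-convex under every scaling about every point. If $f$ is finite with oscillation $K$ on an $\ell_1$-ball of radius $L$, then it is within $\mathrm{o}(K)$ of such a sum on the concentric ball of radius $L/6000$, as $L\to\infty$.

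**Key words.** discrete convex function; M-convex function; scaling; tree metric; hive

## 1 Introduction

A capacity scaling algorithm moves flow $\alpha$ units at a time, so that one phase sees a cost function only on a lattice $p+\alpha\mathbf Z^V$. The restriction of an M-convex function to such a lattice need not be M-convex [11, Note 6.18]. For this reason Moriguchi and Murota [8] confined their algorithm for M-convex submodular flow to the *scalable* functions, those that do stay M-convex. Iwata, Moriguchi and Murota [6] then handled all M-convex functions by means of relaxation arcs. The subclass that needs no such device was left undescribed.

Separable, quadratic and laminar M-convex functions are known to be scalable (see [8, 9]), and so are all M-convex functions of three variables [10]. Two structural results are close to our subject. Hirai and Murota [5] showed that quadratic M-convex functions on the integer lattice correspond to tree metrics. Balkanski and Paes Leme [1] attached a tree to each set in the domain of a gross substitutes valuation, and characterized by agreement of these trees when a sum of two valuations is again gross substitutes. To our knowledge, no converse to the list of scalable examples has been proposed.

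This paper supplies such a converse. M-convex functions of three variables are, up to sign, the hives of Knutson and Tao [7] (see also [3]). Take a cubic tree whose leaves are the variables, and at each inner node evaluate a hive at the three branch totals. We call the sum of these terms a *tree sum*. Tree sums properly include the finite-valued laminar convex functions. Our results are the following.

- A finite-valued convex function of real variables is scalable if and only if it is a tree sum. If it is given only on an $\ell_1$-ball, it is a tree sum on a concentric ball smaller by an absolute constant factor (Theorem 4.5).
- In integer variables there are other scalable functions (Example 2.3). For a fixed number of variables, however, every scalable function is asymptotically a tree sum in the central part of any large ball in its domain (Theorem 4.6).
- A finite-valued function of integer variables is a tree sum if and only if its sum with each of its translates is M-convex (Theorem 4.7).

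Throughout, scalability is required for all scaling factors and about all points.

The exchange axiom provides a tree for each point and each step length, and the difficulty is to prove that one tree serves for all of them. We do so by a continuation argument in four variables, which assumes no differentiability and uses convexity in an essential way. The passage to integer variables is by compactness and gives no rate. Example 2.3 shows that the relative error can be of order $1/L$ on a ball of radius $L$, and we do not know whether this is the worst case.

Section 2 introduces tree sums and shows that they are scalable. Section 3 treats four variables, and Section 4 derives the theorems.

## 2 Scalable M-convex Functions

### 2.1 M-convex Functions and Scaling

Fix a set $V$ of $n\ge3$ elements. We write $\chi_i$ for the $i$-th unit vector and $x(X)=\sum_{i\in X}x(i)$. Flow boundaries lie in
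$$H=\{x\in\mathbf R^V\mid x(V)=0\},\qquad H_{\mathbf Z}=H\cap\mathbf Z^V.$$
For $0<r\le\infty$ put $B(r)=\{x\in H\mid \|x\|_1<r\}$.

A function $f:H_{\mathbf Z}\to\mathbf R\cup\{+\infty\}$ is *M-convex* if, whenever $f(x)$ and $f(y)$ are finite and $x(i)>y(i)$, there is $j$ with $x(j)<y(j)$ and
$$f(x)+f(y)\ge f(x-\chi_i+\chi_j)+f(y+\chi_i-\chi_j).$$
We call $f$ *scalable* if $x\mapsto f(p+\alpha x)$ is M-convex on $H_{\mathbf Z}$ for every positive integer $\alpha$ and every $p\in H_{\mathbf Z}$. The constant $+\infty$ counts as M-convex here. This is the condition of [8], imposed on every translate of $f$. The translates matter, since with $p=0$ alone every positively homogeneous M-convex function would qualify. A convex function $F:H\to\mathbf R$ is *scalable* if the same holds for all real $\alpha>0$ and all $p\in H$.

Given $\alpha>0$ and $z\in\mathbf R^V$ with $z(V)=-2\alpha$, write $F_{ij}=F(z+\alpha\chi_i+\alpha\chi_j)$. Scalability implies
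$$F_{ij}+F_{kl}\ge\min\{F_{ik}+F_{jl},\ F_{il}+F_{jk}\}\qquad(\{i,j\}\cap\{k,l\}=\emptyset),\tag{2.1}$$
where $i=j$ and $k=l$ are allowed. For functions on $H_{\mathbf Z}$, both $z$ and $\alpha$ are taken to be integral.

**Theorem 2.1** (local exchange, [11, Theorem 6.4]). *A function $f:H_{\mathbf Z}\to\mathbf R$ is M-convex if and only if it satisfies (2.1) for $\alpha=1$.* □

Hence a finite-valued function is scalable exactly when it satisfies (2.1) for all $z$ and $\alpha$. A function on a subset of $H$ is said to satisfy (2.1) if it does so whenever the points involved lie in that subset.

A *quartet* is a set of four distinct indices $i,j,k,l$. The six points $z+\alpha\chi_i+\alpha\chi_j,\ldots,z+\alpha\chi_k+\alpha\chi_l$ form an *octahedron* of size $\alpha$. By (2.1), the smallest of its three diagonal sums is attained at least twice. The octahedron is *flat* if the three sums are equal, and it has *type* $ij|kl$ if
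$$F_{ij}+F_{kl}>F_{ik}+F_{jl}=F_{il}+F_{jk}.$$

### 2.2 Hives and Tree Sums

The *mixed difference* of a function $h$ along $d$ and $d'$ is
$$h(y+d+d')-h(y+d)-h(y+d')+h(y).$$
Let $h$ be defined on a ball in the plane $y(1)+y(2)+y(3)=0$, or on its integer points, and let it be continuous in the former case. We call $h$ a *hive* if its mixed differences along $\lambda(\chi_i-\chi_k)$ and $\mu(\chi_j-\chi_k)$ are nonnegative for all $\lambda,\mu\ge0$ and $\{i,j,k\}=\{1,2,3\}$. For example, $\max\{0,y(1),-y(3)\}$ is a hive that is not separable.

Let $\mathcal T$ be a cubic tree with leaf set $V$, that is, a tree whose inner nodes have degree three. Each inner node $u$ divides $V$ into three branches $X_u,Y_u,Z_u$. A *tree sum* on $\mathcal T$ over $B(r)$, or over $B(r)\cap H_{\mathbf Z}$, is a function
$$F(x)=\sum_u h_u\bigl(x(X_u),\,x(Y_u),\,x(Z_u)\bigr),\tag{2.2}$$
where each $h_u$ is a hive on the ball $\|y\|_1<r$, or on its integer points.

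For each quartet, $\mathcal T$ separates one pair $\{i,j\}$ from the other pair $\{k,l\}$, and we say that $\mathcal T$ *displays* $ij|kl$. The paths from $i$ to $j$ and from $k$ to $l$ are then disjoint, so a tree sum satisfies $F_{ik}+F_{jl}=F_{il}+F_{jk}$.

**Lemma 2.2.** *Every tree sum over $H$ or $H_{\mathbf Z}$ is scalable.*

*Proof.* We verify (2.1). If the directed paths $i\to k$ and $j\to l$ traverse some edge in opposite directions, that edge separates $\{i,l\}$ from $\{j,k\}$. This cannot happen both for these paths and for the paths $i\to l$ and $j\to k$. Interchanging $k$ and $l$ if necessary, we assume that it does not happen for $i\to k$ and $j\to l$.

The quantity $F_{ij}+F_{kl}-F_{il}-F_{jk}$ is a mixed difference along $\alpha(\chi_i-\chi_k)$ and $\alpha(\chi_j-\chi_l)$. Only nodes on both paths contribute to it. At such a node the paths enter by the same edge or leave by the same edge. If exactly one of these occurs, the contribution is nonnegative by the definition of a hive. If both occur, it is a second difference along a direction such as $\chi_1-\chi_3=(\chi_1-\chi_2)+(\chi_2-\chi_3)$, and hence a sum of two contributions of the former kind. □

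**Example 2.3.** For $n\ge4$, consider
$$f(x)=\sum_i x(i)^2+\min_i x(i)\qquad(x\in H_{\mathbf Z}).$$
We show that $f$ is scalable. If $i=j$ or $k=l$ in (2.1), the quadratic part favors the left side by at least $2\alpha^2$. The minimum term loses at most $2\alpha$, which is no more than $2\alpha^2$.

For a quartet, say with $z(1)\le z(2)\le z(3)\le z(4)$, the quadratic part contributes equally to the three diagonal sums. The minimum term takes one value at the vertices $23,24,34$, one value at $13,14$, and at least the latter value at $12$. So (2.1) holds.

On the other hand, $z=-\alpha(\chi_1+\chi_2)$ gives $f_{12}+f_{34}-f_{14}-f_{23}=\alpha$. By the symmetry of $f$, every tree sum differs from $f$ by at least $\alpha/4$ somewhere in $B(r)$ if $4\alpha<r$. The oscillation of $f$ on $B(L)$ is of order $L^2$, so the relative error on $B(L/6000)$ is $\Omega(1/L)$. □

## 3 Functions of Four Variables

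### 3.1 Outline

In this section $V=\{1,2,3,4\}$. The vectors
$$a=\tfrac12(1,1,-1,-1),\quad b=\tfrac12(1,-1,1,-1),\quad c=\tfrac12(1,-1,-1,1)$$
form an orthonormal basis of $H$. Let $\xi_a,\xi_b,\xi_c$ be the corresponding coordinates, and let $C(\rho)$ be the cube $|\xi_a|,|\xi_b|,|\xi_c|<\rho$.

The octahedron $(x,\alpha)$ with center $x$ has *$a$-vertices* $x\pm\alpha a$, and likewise $b$- and $c$-vertices. Its diagonal sums are
$$D_a^\alpha F(x)=F(x+\alpha a)+F(x-\alpha a)$$
and the analogous $D_b^\alpha F(x)$ and $D_c^\alpha F(x)$. We abbreviate them to $D_a,D_b,D_c$ and call the three types $a,b,c$. Under (2.1), each of the inequalities $D_a>D_b$ and $D_a>D_c$ is equivalent to type $a$. In particular, having type $a$ is an open condition.

**Proposition 3.1.** *Let $0<\rho\le\infty$, and let $F:C(24\rho)\to\mathbf R$ be convex and satisfy (2.1). Then all nonflat octahedra in $C(\rho)$ have the same type.*

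It suffices to treat finite $\rho$. We use only convexity and the fact that the smallest diagonal sum is attained twice. Both properties are invariant under permutations and sign changes of $a,b,c$.

Let $\Gamma_a$ be the open set of points with a neighborhood in which every octahedron satisfies $D_b=D_c$. Define $\Gamma_b$ similarly. We shall show that $\Gamma_a$ spreads from a suitable point over two opposite quadrants of a plane, while $\Gamma_b$ spreads over the other two.

Fix a plane $\Pi$ on which $\xi_c$ is constant, with coordinates $(s,t)\mapsto o+s(a+b)+t(a-b)$. Rectangles in $\Pi$ are always parallel to these axes. The second derivatives of the convex function $F|_\Pi$ are Radon measures [4, Section 6.3], and we put
$$\nu=\partial_s\partial_tF|_\Pi,\qquad \Gamma=\Gamma_a\cap\Pi.$$
Since $F$ is continuous, the $\nu$-mass of a rectangle, open or closed, is the mixed difference of $F$ over its corners.

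Each square $Q$ determines an octahedron, whose $a$-vertices are the southwest and northeast corners of $Q$ and whose $b$-vertices are the other two corners. Then $\nu(Q)=D_a-D_b$. The octahedron therefore has type $a$ if $\nu(Q)>0$ and type $b$ if $\nu(Q)<0$. It follows that $\nu\ge0$ on $\Gamma$.

### 3.2 Continuation

The first lemma allows us to pass to a boundary point of $\Gamma_a$.

**Lemma 3.2.** *Let $q$ be a $b$-vertex of an octahedron of type $a$. Suppose that $q$ lies in the closure of $\Gamma_a$, or that every neighborhood of $q$ contains an octahedron of type $a$. Then $q\in\Gamma_a$.*

*Proof.* Let the octahedron be $(x_0,\alpha_0)$, with $q=x_0+\alpha_0b$. Put
$$M(y,\beta)=(D_b^\beta-D_c^\beta)F(y),\qquad P(y,\beta)=(D_a^\beta-D_b^\beta)F(y).$$
Below, $(x,\alpha)$ is near $(x_0,\alpha_0)$ and $\beta$ is small, so that $D_b^\alpha F(x)=D_c^\alpha F(x)$ may be used freely. At $x$ we have
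$$D_b^\beta D_b^\alpha F=(D_b^{\alpha+\beta}+D_b^{\alpha-\beta})F=(D_c^{\alpha+\beta}+D_c^{\alpha-\beta})F=D_c^\beta D_c^\alpha F=D_c^\beta D_b^\alpha F.$$
This identity and its counterpart for $c$ read
$$M(x+\alpha b,\beta)=-M(x-\alpha b,\beta),\qquad M(x+\alpha c,\beta)=-M(x-\alpha c,\beta).\tag{3.1}$$
Varying $\alpha$ with $x-\alpha b$ fixed shows that $M(\cdot,\beta)$ is constant along $b$ near $q$. Likewise it is constant along $c$ near $x_0+\alpha_0c$.

Applying $D_a^\beta-D_b^\beta$ to $D_b^\alpha F=D_c^\alpha F$ gives
$$P(x+\alpha b,\beta)+P(x-\alpha b,\beta)=P(x+\alpha c,\beta)+P(x-\alpha c,\beta).$$
If $M(x+\alpha b,\beta)\neq0$, then by (3.1) the two small octahedra on the left have types $b$ and $c$, and the left side equals $-|M(x+\alpha b,\beta)|$. Otherwise the left side is nonnegative. The right side behaves in the same way, so
$$|M(x+\alpha b,\beta)|=|M(x+\alpha c,\beta)|.$$
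By continuity, $M(\cdot,\beta)$ is therefore constant along $c$ near $q$ as well.

Now $M(y,\beta)$ is a mixed difference over the square with corners $y\pm\beta b$ and $y\pm\beta c$, and so is additive under subdivision. Hence $M(y,\beta)=\kappa(\xi_a(y))\beta^2$ near $q$ for a continuous function $\kappa$. Near the opposite vertex, $M(y,\beta)=-\kappa(\xi_a(y))\beta^2$.

Measure $\xi_a$ from $q$, and choose $\delta>0$ so that these formulas hold for $\beta\le\delta$ within distance $10\delta$ of the two vertices. If $\kappa$ vanishes on $I=(-\delta/2,\delta/2)$, then $q\in\Gamma_a$. Suppose instead that $\kappa$ has no zero on some open interval $J\subseteq I$.

Let $\sigma\in J$. Near one of the two vertices, all small octahedra centered at level $\sigma$ have type $c$, so that $P=0$ there. The identity
$$(D_a^\beta-D_b^\beta)M(\cdot,\gamma)=(D_b^\gamma-D_c^\gamma)P(\cdot,\beta)$$
then yields $\kappa(\sigma+\beta)+\kappa(\sigma-\beta)=2\kappa(\sigma)$ for $\beta\le\delta$. Using this at $\sigma$ and at $\sigma+\eta$, we obtain
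$$\kappa(\zeta+2\eta)-\kappa(\zeta)=2(\kappa(\sigma+\eta)-\kappa(\sigma))$$
for all $\zeta\in I$ and all small $\eta$. Thus $\kappa$ is affine on $I$ and has at most one zero there.

Consequently the small octahedra near $q$ with $D_b=D_c$ form a nowhere dense set. But either hypothesis on $q$ provides a nonempty open set of such octahedra, a contradiction. □

Call a vertical segment $\{\sigma\}\times I$ in $\Pi$ *charged* if
$$\lim_{\eta\downarrow0}\nu([\sigma,\sigma+\eta]\times I)/\eta>0.$$
Every rectangle of positive mass contains a charged segment in its interior. Indeed, its mass is a Lipschitz function of the position of its right side.

**Lemma 3.3.** *Let $Q(\alpha)$ be the closed square with southwest corner $y$ and side $\alpha$. Suppose that $Q(\alpha_0)\subseteq\Gamma$ and that its left side contains a charged segment. Then the southeast corner of $Q(\alpha)$ belongs to $\Gamma$ for every $\alpha\ge\alpha_0$ such that the octahedron of $Q(\alpha)$ lies in the domain of $F$.*

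*Proof.* Let $O$ be the octahedron of $Q(\alpha)$. Let $O_\eta$ be the octahedron of size $\alpha-\eta$ with $a$-vertices $y+2\eta a$ and $y+2\alpha a$. In terms of one-sided directional derivatives, put
$$\theta_b(\alpha)=F'(y+\alpha(a+b);a-b)+F'(y+\alpha(a-b);a+b)-2F'(y;a),$$
and define $\theta_c$ with $c$ in place of $b$. Then
$$\theta_b(\alpha)=\lim_{\eta\downarrow0}\frac{(D_a-D_b)(O)-(D_a-D_b)(O_\eta)}{\eta},\tag{3.2}$$
and similarly for $\theta_c$. The numerator in (3.2) is the mass of a strip of width $\eta$ along the left and bottom sides of $Q(\alpha)$. Hence $\theta_b(\alpha_0)>0$, and also $\nu(Q(\alpha_0))>0$.

Say that $\alpha$ is *good* if $O$ has type $a$ and both of its $b$-vertices lie in $\Gamma$. This is an open condition, and $\alpha_0$ is good. Suppose that every value in $[\alpha_0,\alpha^*)$ is good, where the octahedron for $\alpha^*$ lies in the domain. It suffices to show that $\alpha^*$ is good.

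On this interval $\theta_b$ is nondecreasing, because $\nu\ge0$ near the two $b$-vertices. Also $\theta_c=\theta_b$, because $D_b=D_c$ for all octahedra near $O$. A directional derivative of a convex function is an infimum of continuous difference quotients, and so is upper semicontinuous. Therefore $\theta_b(\alpha^*)>0$ and $\theta_c(\alpha^*)>0$.

For $\alpha=\alpha^*$ and small $\eta$, both $D_a-D_b$ and $D_a-D_c$ are thus strictly larger at $O$ than at $O_\eta$. At least one of them is nonnegative at $O_\eta$ by (2.1), so $O$ has type $a$. Its $b$-vertices lie in the closure of $\Gamma$, and hence in $\Gamma$ by Lemma 3.2. □

### 3.3 Signs in a Plane

To start the continuation we magnify $\nu$ at a typical point, as in the method of tangent measures [12].

**Lemma 3.4.** *Suppose that $\nu^+$ does not vanish on an open set $W\subseteq\Pi$. Then there are a point $p\in W\cap\operatorname{supp}\nu^+$ and an arbitrarily small unit of length such that, in coordinates centered at $p$,*

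(a) $[-3,3]^2\subseteq\Gamma$;

(b) *each of $(-1,0)\times(0,1)$ and $(0,1)\times(-1,0)$ contains a rectangle of positive mass.*

*Proof.* Put $\mu=\partial_s^2F+\partial_t^2F$. By convexity, $\partial_s^2F=\varphi\mu$ and $\nu=\psi\mu$, with densities satisfying $\psi^2\le\varphi\le1$. Let $U(x,\epsilon)$ denote a disc. By the differentiation theorem for Radon measures [4, Sections 1.6–1.7], $\mu$-almost every $x$ is a Lebesgue point of $\varphi$ and $\psi$ and satisfies
$$\liminf_{\epsilon\to0}\mu(U(x,\epsilon))/\epsilon^2>0.$$
Choose such an $x\in W$ with $\psi(x)>0$, and put
$$m=\varphi(x)/\psi(x),\qquad \lambda=5+5/m,\qquad \ell=(1+m)\lambda+10,\qquad N=2\ell+20.$$

The positive lower density gives a sequence $\epsilon_k\to0$ with
$$\mu(U(x,N\epsilon_k))\le2N^2\mu(U(x,\epsilon_k)).$$
Magnify about $x$ by $1/\epsilon_k$, and divide all measures by $\mu(U(x,\epsilon_k))$. Along a subsequence, $\mu$ then converges weakly on $U(0,N)$ to a measure $\tilde\mu$ that gives positive mass to the closed unit disc. By the Lebesgue property,
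$$\partial_s^2F\to\varphi(x)\tilde\mu,\qquad \nu^+\to\psi(x)\tilde\mu,\qquad \nu^-\to0.$$
The identity $\partial_s\nu=\partial_t\partial_s^2F$ becomes $(\partial_s-m\partial_t)\tilde\mu=0$. Hence $\operatorname{supp}\tilde\mu$ contains a chord of slope $-m$ through a point of the closed unit disc.

Choose points $p_k$ in the supports of the magnified measures $\nu^+$ that converge to this point, and take them as origins. In the limit the chord is $t=-ms$. It passes through both open squares in (b), which proves (b) for large $k$.

Every square of side $\ell$ with northwest corner in $[-4,4]^2$ contains the unit disc about the point $(\lambda,-m\lambda)$ of the chord. For large $k$, all these squares therefore have positive mass. So every point of $[-4,4]^2$ is a $b$-vertex of an octahedron of type $a$.

By Lemma 3.2, $\Gamma\cap[-4,4]^2$ is closed as well as relatively open. Every neighborhood of the origin contains a square of positive mass, since the origin lies in $\operatorname{supp}\nu^+$. The same lemma then puts the origin in $\Gamma$, and (a) follows by connectedness. □

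**Lemma 3.5.** *If $F$ is convex and satisfies (2.1) on $C(6\rho)$, then $\nu\ge0$ or $\nu\le0$ on $\Pi\cap C(\rho)$.*

*Proof.* Suppose that $\nu^+$ does not vanish on $\Pi\cap C(\rho)$. Take $p$ from Lemma 3.4, with a unit $e\le\rho/4$. We claim that
$$[0,r]\times[-r,0]\subseteq\Gamma\qquad(r\le2\rho/e).\tag{3.3}$$
All squares used below have side at most $r+1$ and lie in $[-r-1,r+1]^2$, so their octahedra lie in $C(6\rho)$.

Since $\Gamma$ is open and contains $[-3,3]^2$, it suffices to prove (3.3) for $r>3$ under the assumption $[0,r)\times(-r,0]\subseteq\Gamma$. The reflection $a\mapsto-a$ exchanges the right and bottom sides of this square and preserves (a) and (b). So we need only consider a point $q=(r,t)$ with $-r\le t\le0$. By (b) there are charged segments
$$\{\sigma_1\}\times I_1\subseteq(-1,0)\times(0,1),\qquad \{\sigma_2\}\times I_2\subseteq(0,1)\times(-1,0).$$

- If $t\ge-1$, Lemma 3.3 with $y=(\sigma_1,t)$ and $\alpha_0=2$ gives $q\in\Gamma$.
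- If $t<-1$ and $\sigma_2-t<r$, Lemma 3.3 with $y=(\sigma_2,t)$ and $\alpha_0=-t$ gives $q\in\Gamma$.
- If $\sigma_2-t\ge r$, consider the square $[r+t,r]\times[t,0]$. Its interior lies in $\Gamma$ and it contains $[\sigma_2,1]\times I_2$, so its mass is positive. Its southeast corner $q$ lies in the closure of $\Gamma$, and hence in $\Gamma$ by Lemma 3.2.

This proves (3.3), and the opposite quadrant is symmetric. Every point of $\Pi\cap C(\rho)$ has $|s|,|t|<2\rho/e$. Thus $\Gamma_a$ contains all points of $\Pi\cap C(\rho)$ that lie weakly southeast or northwest of $p$.

Suppose that $\nu^-$ does not vanish on $\Pi\cap C(\rho)$ either. Interchanging $a$ and $b$ gives a point $p'\in\operatorname{supp}\nu^-\cap C(\rho)$ such that $\Gamma_b$ contains all points of $\Pi\cap C(\rho)$ weakly northeast or southwest of $p'$. Whatever the relative position of the two points, $p'\in\Gamma_a$ or $p\in\Gamma_b$. This is impossible, because $\nu\ge0$ on $\Gamma_a\cap\Pi$ and $\nu\le0$ on $\Gamma_b\cap\Pi$. □

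*Proof of Proposition 3.1.* Suppose that $C(\rho)$ contains an octahedron $(x,\alpha)$ of type $a$ and an octahedron $(x',\alpha')$ of type $b$. Put $\delta=\xi_c(x'-x)$. The octahedron $(x+\delta c,\alpha+|\delta|)$ lies in $C(4\rho)$, and its square in the plane $\xi_b=\xi_b(x)$ contains that of $(x,\alpha)$.

Lemma 3.5, applied with radius $4\rho$ and with $b$ and $c$ interchanged, shows that this octahedron has type $a$. Its center has the same coordinate $\xi_c$ as $x'$, which contradicts Lemma 3.5 in that plane. □

## 4 The Characterization

### 4.1 Quartets

Let $n\ge3$ and $0<R\le\infty$, and let $F:B(R)\to\mathbf R$ be convex and satisfy (2.1). Write $\partial_{ij}$ for the distributional derivative along $\chi_i-\chi_j$. Each quartet has three equations
$$[ij|kl]:\qquad\partial_{ij}\partial_{kl}F=0.$$
Equation $[ij|kl]$ says that $F_{ik}+F_{jl}=F_{il}+F_{jk}$ for all octahedra of the quartet, that is, that every nonflat one has type $ij|kl$. Any two of the three equations imply the third.

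A *slice* of a quartet is obtained by fixing all coordinates outside it. Put
$$r_1=R/80,\qquad r_2=r_1/6,\qquad r_3=r_2/2.$$
For $x\in B(r_1)$, the section of $B(r_1)$ by a slice through $x$ lies in $x+C(r_1)$. Moreover $x+C(24r_1)\subseteq B(73r_1)$. By Proposition 3.1, every such section satisfies one of the three equations. The points whose section satisfies a given equation form a relatively closed set.

We must show that the equation can be chosen independently of the slice. The tool is the third derivative
$$\tau_{ijk}=\partial_{ij}\partial_{jk}\partial_{ki}F.$$

**Lemma 4.1.** *Suppose that $\tau_{ijk}$ is not identically zero on $B(r_2)$. Then for each $m\notin\{i,j,k\}$, one of $[mi|jk]$, $[mj|ki]$, $[mk|ij]$ holds on all of $B(r_2)$.*

*Proof.* Let $T$ be the finite difference corresponding to $\tau_{ijk}$. For a suitably small step, $T$ is a continuous function on $B(5r_2)$ with $T(x_0)\ne0$ for some $x_0\in B(r_2)$. Let $W$ be the connected component of $\{T\neq0\}$ that contains $x_0$.

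Fix $m$. The identity
$$\partial_{ij}\partial_{jk}\partial_{ki}=-(\partial_{mi}^2\partial_{jk}+\partial_{mj}^2\partial_{ki}+\partial_{mk}^2\partial_{ij})$$
shows that $T$ vanishes on any section that satisfies two of the three equations. So the section through each point of $W$ satisfies exactly one. By closedness and connectedness, it is the same one throughout $W$. Let $\pi(m)\in\{i,j,k\}$ be the index paired with $m$ in this equation.

On $W$, the function $T$ is locally constant along every vector $\chi_m-\chi_{\pi(m)}$. Hence $W$ contains the intersection of $B(5r_2)$ with the affine space through $x_0$ spanned by these vectors. For $x\in B(r_2)$, this intersection contains
$$x'=x_0+\sum_{m\notin\{i,j,k\}}(x(m)-x_0(m))(\chi_m-\chi_{\pi(m)}).$$
The points $x$ and $x'$ agree outside $\{i,j,k\}$, so they lie in the same slice of each quartet $\{i,j,k,m\}$. The equation found on $W$ therefore holds on every section that meets $B(r_2)$. □

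Say that $m$ is *attached to $i$* in the triple $\{i,j,k\}$ if $[mi|jk]$ holds on $B(r_2)$. In that case
$$\partial_{mi}\tau_{ijk}=0,\qquad\tau_{mjk}=\tau_{ijk}\tag{4.1}$$
on $B(r_2)$. The second equality holds because the difference of the two operators is divisible by $\partial_{mi}\partial_{jk}$.

**Lemma 4.2.** *Every quartet satisfies one of its equations on all of $B(r_3)$.*

*Proof.* Let the quartet be $q=\{1,2,3,4\}$. We may assume that $n>4$ and that none of its equations holds on all of $B(r_2)$. By Lemma 4.1, $\tau_{ijk}=0$ on $B(r_2)$ for every triple in $q$.

The slices near the origin are covered by three closed sets, one for each equation, and one of these sets has an interior point. Hence some equation, say $[12|34]$, holds on all sections with $x(m)\in J_m$ for $m\notin q$. Here the $J_m$ are open intervals, whose centers $j_m$ satisfy $\sum|j_m|<r_2/4$.

We claim that $\partial_{34}\tau_{12m}=0$ on $B(r_2)$ for every $m\notin q$. Suppose not, and put $\tau=\tau_{12m}$. By Lemma 4.1, both $3$ and $4$ are attached to elements of $\{1,2,m\}$. Neither is attached to $m$, since (4.1) would then give $\tau_{123}\neq0$ or $\tau_{124}\ne0$. They are not attached to the same element, since $\partial_{34}\tau\neq0$. So we may assume that $3$ is attached to $1$ and $4$ to $2$.

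Then $\tau_{32m}=\tau$, and Lemma 4.1 applies to $\{3,2,m\}$. For the same two reasons, $4$ is attached to neither $m$ nor $3$ in this triple, so it is attached to $2$. We now have $\partial_{42}\partial_{1m}F=\partial_{42}\partial_{3m}F=0$. Subtraction gives $[13|24]$ on $B(r_2)$, a contradiction.

For $G=\partial_{12}\partial_{34}F$, the claim reads $\partial_{m1}\partial_{m2}G=0$. Consider the convex set
$$\Omega=\Bigl\{x\in H\ \Big|\ \sum_{i\in q}|x(i)|+\sum_{m\notin q}|x(m)-j_m|<\tfrac34r_2\Bigr\},$$
which satisfies $B(r_3)\subseteq\Omega\subseteq B(r_2)$. For $S\subseteq V\setminus q$, put
$$\Omega_S=\{x\in\Omega\mid x(m)\in J_m\ (m\in S)\}.$$
We know that $G=0$ on $\Omega_{V\setminus q}$.

Suppose that $G=0$ on $\Omega_S$, and let $m\in S$. From any point of $\Omega_{S\setminus\{m\}}$ we can reach $\Omega_S$, without leaving $\Omega_{S\setminus\{m\}}$, along either $\chi_m-\chi_2$ or $\chi_m-\chi_1$. The first direction gives $\partial_{m1}G=0$ on $\Omega_{S\setminus\{m\}}$, and the second then gives $G=0$ there. By induction, $G=0$ on $\Omega$. □

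### 4.2 Decomposition along a Tree

The next two lemmas hold in two settings. In the *real case*, $F$ is convex on the stated ball and satisfies (2.1). In the *integer case*, $F:H_{\mathbf Z}\to\mathbf R$ is M-convex, $r=\infty$, and only octahedra of size one are considered.

**Lemma 4.3.** *Suppose that, for each quartet, all nonflat octahedra in $B(3r)$ have the same type. Then some cubic tree displays the type of every nonflat octahedron in $B(r)$.*

*Proof.* For each quartet that has a nonflat octahedron in $B(r)$, select the pair $(z,\alpha)$ of one such octahedron. Since $4\alpha<2r$, all points $z+\alpha\chi_i+\alpha\chi_j$ lie in $B(3r)$. For $i\ne j$, let $d(i,j)$ be the sum of $-F_{ij}$ over the selected pairs.

For every quartet, the largest of the three sums $d(i,j)+d(k,l)$ is attained at least twice. If the quartet has a selected octahedron of type $ij|kl$, then $d(i,j)+d(k,l)$ is strictly the smallest.

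After adding a large constant, $d$ is a metric. Buneman's theorem [2] states that a metric with this four-point property is the path metric of a tree with nonnegative edge lengths. Refining by edges of length zero, we may take the tree to be cubic with leaf set $V$. It displays all the required types. □

**Lemma 4.4.** *If a cubic tree $\mathcal T$ displays the type of every nonflat octahedron in $B(2r)$, then $F$ is a tree sum on $\mathcal T$ over $B(r)$.*

*Proof.* We first obtain (2.2) without requiring the $h_u$ to be hives. Take an inner edge with sides $S$ and $V\setminus S$. The mixed difference of $F$ along a vector supported in $S$ and a vector supported in $V\setminus S$ vanishes.

Fix $i\in S$ and $k\notin S$. Obtain $x'$ from $x$ by gathering $x(V\setminus S)$ at $k$, and obtain $x''$ by gathering $x(S)$ at $i$. Gathering does not increase the norm, and
$$F(x)=F(x')+F(x'')-F\bigl(x(S)(\chi_i-\chi_k)\bigr).$$
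Apply induction to the subtrees spanned by $S\cup\{k\}$ and $(V\setminus S)\cup\{i\}$, and absorb the last term at an end of the edge. This gives (2.2) on $B(2r)$. In the real case, each $h_u$ is a linear combination of convex functions.

We now correct the signs. Let $e$ be an edge at an inner node $u$, leading to the branch $Z$, and let $X,Y$ be the other two branches. Put
$$w_{u,e}=(\partial_X-\partial_Z)(\partial_Y-\partial_Z)h_u,$$
where unit differences replace derivatives in the integer case. The function $h_u$ is a hive exactly when $w_{u,e}\ge0$ for its three edges. Choose $i\in X$ and $j\in Y$.

If $e$ ends at a leaf $k$, then $w_{u,e}=\partial_{ik}\partial_{jk}F\ge0$ by (2.1).

Otherwise $e$ joins $u$ to an inner node $u'$ with two further branches $X'\ni k$ and $Y'\ni l$. Since $\mathcal T$ displays $ij|kl$,
$$w_{u,e}+w_{u',e}=\partial_{ik}\partial_{jl}F\ge0.\tag{4.2}$$
The first term depends only on $\sigma=x(X\cup Y)$ and $\zeta=x(X)-x(Y)$. The second depends only on $\sigma$ and $\zeta'=x(X')-x(Y')$. In the integer case we index both terms by the middle one of the three levels of $\sigma$ that they involve.

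The range $|\sigma|<r/2$, $|\zeta|,|\zeta'|<r$ covers the balls on which the hives are required. In this range $\zeta$ and $\zeta'$ vary independently, because every choice is realized by a point of $B(2r)$ supported on $\{i,j,k,l\}$. Define
$$\vartheta(\sigma)=\inf_\zeta w_{u,e}(\sigma,\zeta).$$
In the integer case this is a pointwise infimum. In the real case we average $w_{u,e}$ over $\zeta$ against smooth compactly supported probability densities, and take the infimum of the resulting measures in the order-complete lattice of signed Radon measures. In both cases (4.2) supplies a lower bound, so the infimum exists, and
$$w_{u,e}-\vartheta\ge0,\qquad w_{u',e}+\vartheta\ge0.$$

Let $\phi_e$ have second derivative, or central second difference, $\vartheta$. Subtract $\phi_e(\sigma)$ from $h_u$ and add it to $h_{u'}$. This leaves (2.2) unchanged and makes $w_{u,e}$ and $w_{u',e}$ nonnegative. It affects no other $w$, because $\partial_X-\partial_Y$ and $\partial_{X'}-\partial_{Y'}$ annihilate functions of $\sigma$. The corrections for all inner edges can therefore be made simultaneously. □

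Apply Lemma 4.2 on $B(R/960)$, and then Lemmas 4.3 and 4.4, which lose a further factor of six in the radius. Together with Lemma 2.2, this proves our main result.

**Theorem 4.5.** *A convex function $F:H\to\mathbf R$ is scalable if and only if it is a tree sum of hives. More generally, a convex function $F:B(R)\to\mathbf R$ that satisfies (2.1) is a tree sum over $B(R/6000)$.* □

### 4.3 Integer Variables

We return to the setting of [6, 8], where the variables are integral and the effective domain may be bounded. Example 2.3 rules out an exact analogue of Theorem 4.5. The next theorem shows that the discrepancy vanishes at large scales.

**Theorem 4.6.** *For every $n\ge3$ and $\varepsilon>0$ there is $L_0$ with the following property. Let $f:H_{\mathbf Z}\to\mathbf R\cup\{+\infty\}$ be scalable and finite on $B(L)\cap H_{\mathbf Z}$, where $L\ge L_0$. Let $K$ be the difference between its maximum and minimum on this set. Then there is a tree sum $g$ over $B(L/6000)\cap H_{\mathbf Z}$ with $|f-g|\le\varepsilon K$ there.*

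*Proof.* Suppose that there are counterexamples $f_k$ with radii $L_k\to\infty$ and oscillations $K_k$, which are necessarily positive. An M-convex function agrees on the lattice with its convex closure [11, Theorem 6.42]. Let $\bar f_k$ be the convex closure of $f_k$, and put
$$F_k(x)=\bigl(\bar f_k(L_kx)-f_k(0)\bigr)/K_k.$$
Every point of $H$ is a convex combination of points of $H_{\mathbf Z}$ within $\ell_1$-distance $n$. Hence $F_k\le1$ on $B(1-n/L_k)$. Since $F_k$ is convex and $F_k(0)=0$, we also have $F_k\ge-1$ there.

By [13, Theorem 10.9], a subsequence converges uniformly on compact subsets of $B(1)$ to a convex function $F$. Every pair $(z,\alpha)$ is a limit of pairs $(z_k/L_k,\alpha_k/L_k)$ with $z_k,\alpha_k$ integral and $z_k(V)=-2\alpha_k$. So $F$ inherits (2.1) from the $f_k$.

By Theorem 4.5, $F$ is a tree sum over $B(1/6000)$. A hive remains a hive when it is dilated and restricted to integer points. Thus $g(x)=f_k(0)+K_kF(x/L_k)$ is a tree sum over $B(L_k/6000)\cap H_{\mathbf Z}$. For large $k$ it is within $\varepsilon K_k$ of $f_k$, a contradiction. □

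Finally, tree sums in integer variables have an exact characterization by a related closure property. The first step of its proof is the tree-concordance argument of [1].

**Theorem 4.7.** *A function $f:H_{\mathbf Z}\to\mathbf R$ is a tree sum if and only if $x\mapsto f(x)+f(x+p)$ is M-convex for every $p\in H_{\mathbf Z}$.*

*Proof.* The tree sums on a fixed tree form a convex cone that is closed under translations. Necessity therefore follows from Lemma 2.2.

For sufficiency, $p=0$ shows that $f$ is M-convex. Suppose that some quartet has two unit octahedra of different types, given by $z$ and $z'$, and take $p=z'-z$. The function $f(x)+f(x+p)$ then has a unique smallest diagonal sum at $z$, contrary to (2.1). So each quartet has at most one type, and Lemmas 4.3 and 4.4 apply. □

In particular, for finite-valued $f$, the expectation of $f(x+\xi)$ is M-convex for every finitely supported random vector $\xi\in H_{\mathbf Z}$ exactly when $f$ is a tree sum.
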